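\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}

\def\mc{\mathcal}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\wh{\widehat}
\def\ol{\overline}
\def\la{\leftarrow}
\def\P{\mathbf{P}}
\def\E{\mathbb{E}}
\def\T{\mathsf{T}}
\def\AB{\textbf{\texttt{AB}}}
\def\AS{\textbf{\texttt{AB-SAGA}}}
\def\AM{\textbf{\texttt{AB-MVR}}}
\def\Solve{\mathrm{Solve}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\pull}{pull}
\DeclareMathOperator{\push}{push}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\huge \textbf{Near-tight message and gradient complexity of span algorithms for strongly convex finite sums on every directed graph}}
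\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the total cost of minimizing a strongly convex finite sum of smooth functions over a given strongly connected directed graph, where every link and every component gradient has its own price. We identify two constants~$C$ and~$\Lambda$ that depend only on the priced network, on the weights of the components, and on whether the components are convex. We propose~\AM, a multilevel variance reduced method whose random row and column stochastic weights are designed offline from the whole network. For condition number~$\kappa$, it reaches accuracy~$\epsilon$ at price~${(C+\sqrt\kappa\Lambda)\log(1/\epsilon)}$, up to a factor that is subpolynomial in~$\kappa$ and in the inverse of the smallest weight. Conversely, on every such network, for~${\kappa\ge100}$ and in high dimension, every span algorithm pays this much, up to a polylogarithmic factor and an additive~$C$. The characterization leads to a directivity constant that does not depend on any algorithm. It is at most two on undirected graphs and polynomially large on some directed graphs.
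\end{abstract}

\section{Introduction}\label{intro}
When training data are spread over a network, an optimization method spends two resources: messages and gradient evaluations. We consider~$n$ nodes that communicate over a directed graph in order to solve
\[
\P:\quad \min_{\mb x\in\mbb R^p}F(\mb x):=\sum_{a\in\mc N}\omega_af_a(\mb x).
\]
Each of the~${N=|\mc N|}$ smooth components~$f_a$ is known to one node~$i_a$, its \emph{host}. The weights~${\omega_a>0}$ sum to one, and~$F$ is strongly convex. In the usual formulation, node~$i$ hosts~$m_i$ components of weight~$1/(nm_i)$. We also allow nodes without data.

The~$\AB$, or push-pull, method~\cite{AB,pushpull} handles directed links by mixing estimates with row stochastic weights and gradients with column stochastic weights. Qureshi, Xin, Kar, and Khan~\cite{absaga} combine it with SAGA~\cite{saga}. Their method~$\AS$ comes with a bound of ${\mc O(\max\{\kappa\psi,\kappa^2M/m,M\}\log\frac1\epsilon)}$ iterations, each of which uses every link. Here~$\kappa$ is the condition number,~$M$ and~$m$ are the largest and smallest~$m_i$, and~$\psi$ is a directivity constant built from two Perron vectors. See~\cite{pushsaga,liulow} for related methods. Such bounds describe one algorithm with one choice of weights, and leave open what the network itself costs.

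The lower bounds in~\cite{scaman,hendrikx,liang} concern time or rounds and are matched on a worst-case graph of a class. The total number of operations is understood for a single machine and, under an average similarity condition, for a star~\cite{svrs}. On one machine it is about~${N+\sqrt{N\kappa}}$ for convex components~\cite{katyusha,woodworth}. For nonconvex components,~${N+N^{3/4}\sqrt\kappa}$ suffices~\cite{katyushax} and is necessary under average smoothness~\cite{zhougu}. The strongly convex instances in~\cite{peng} have individually smooth components and cover~${\kappa\le\sqrt N}$.

In this paper, we ask for the optimal total price on \emph{each} directed graph, in the spirit of universal optimality in distributed computing~\cite{hwz}. Our contributions are as follows:
\begin{inparaenum}[(i)]
\item We define network constants~$C$ and~$\Lambda$, the latter through a mean estimation game, and give a method~$\AM$ whose price is~${(C+\sqrt\kappa\Lambda)\log\frac1\epsilon}$ up to a subpolynomial factor, when the network is known in advance;
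\item We prove a nearly matching lower bound for span algorithms on every strongly connected directed graph, with arbitrary prices and weights, for~${\kappa\ge100}$ and large~$p$. Both bounds are proved for convex and for nonconvex components;
\item We show that a mismatch between pulling and pushing, which~$\psi$ measures for~$\AS$, can be polynomially costly for all span algorithms.
\end{inparaenum}

Several ingredients are borrowed. Push-pull on trees appears in~\cite{youpu}, and gradient differences with nested reference points in~\cite{svrg,snvrg}. Accelerated proximal loops are from~\cite{catalyst}, and we nest them as in recursive preconditioning~\cite{st}. The hard instances place Nesterov's chain~\cite{nesterov} in the full Fock space of free probability~\cite{vdn}, and one step uses directed ball growing~\cite{lr}.

Section~\ref{algo_dev} develops~$\AM$ and Section~\ref{main_res} states the results. Sections~\ref{conv} and~\ref{lower} prove the upper and the lower bound. Section~\ref{examples} evaluates the constants on specific networks, and Section~\ref{conc} concludes.

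\textbf{Basic Notation:} We write~$\|\cdot\|$ for the Euclidean norm and the induced operator norm, and~$\mb e_0,\mb e_1,\dots$ for orthonormal vectors. We let~${\gap_\phi(\mb x):=\phi(\mb x)-\min\phi}$. The \emph{mass} of a set of nodes is the total weight of the components that it hosts. We put~${R:=1/\min_a\omega_a\ge N}$, so~${R=nM}$ in the usual formulation. For a family~${\mb g=(\mb g_a)_{a\in\mc N}}$ of vectors in a Euclidean space and a set~${S\subseteq\mc N}$, we define
\[
\ol{\mb g}:=\sum_a\omega_a\mb g_a,\quad \delta_{\mb g}(S):=\dist\big(\ol{\mb g},\spn\{\mb g_a:a\in S\}\big).
\]
Constants in~$\mc O$,~$\Omega$, and~$\Theta$ are absolute unless a subscript says otherwise.

\section{Algorithm development}\label{algo_dev}
Sending a vector over link~$e$ has price~${c_e\ge0}$, and evaluating~$\nabla f_a$ has price~${\gamma_a\ge0}$. Let~$d(i,j)$ be the price of a cheapest path from~$i$ to~$j$. Choose a node~$r$, the \emph{center}, and a radius~$\rho$, with~$\rho$ as small as possible, such that
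\[
\mc B:=\{i:\ d(r,i)\le\rho,\ d(i,r)\le\rho\}
\]
has mass at least~$1/2$. For~${S\subseteq\mc N}$, let~$\pull(S)$ be the least price of a set of links that contains a path from~$r$ to every host of~$S$. Define~$\push(S)$ likewise, with paths to~$r$. We set
\[
c(S):=\pull(S)+\push(S)+\sum_{a\in S}\gamma_a,\qquad C:=c(\mc N).
\]
The function~$c$ is monotone and subadditive.

Suppose that~$r$ holds two points~$\mb x,\wh{\mb x}$ and that~${\mb w\in\mbb R^{\mc N}}$ is supported on~$S$. Then~$r$ can obtain
\begin{equation}\label{est}
\Delta_{\mb w}(\mb x,\wh{\mb x}):=\sum_{a\in S}w_a\big(\nabla f_a(\mb x)-\nabla f_a(\wh{\mb x})\big)
\end{equation}
at price at most~$2c(S)$. The two points are copied down an out-tree, which is mixing with a~$0/1$ row stochastic matrix. The weighted differences are added up along an in-tree, which is mixing with a~$0/1$ column stochastic matrix.

We want~\eqref{est} to approximate~${\nabla F(\mb x)-\nabla F(\wh{\mb x})}$ on a limited budget. We treat two cases together. In the \emph{general case} the components may be nonconvex, and~$\mc G(s)$ is the set of families with~${\max_a\|\mb g_a\|\le1}$. In the \emph{convex case} the components are convex, and membership in~$\mc G(s)$ also requires~${\sum_a\omega_a\|\mb g_a\|^2\le s}$. For a budget~${b\ge0}$, let~$\sigma(b)$ be the largest~${s\ge0}$ for which some~${\mb g\in\mc G(s)}$ satisfies
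\[
\delta_{\mb g}(S)\ge s\quad\text{for all $S$ with } c(S)\le b.
\]
The maximum exists because the feasible pairs of~$s$ and a Gram matrix form a compact set. We define
\begin{equation}\label{Lambda}
\Lambda:=\sup_{b\ge0}\ b\sqrt{\sigma(b)}.
\end{equation}
Clearly~${\sigma(b)\le1}$, and~${\sigma(b)=0}$ for~${b\ge C}$. The family ${\mb g_a=\mb e_a/R}$ gives
\begin{equation}\label{range}
\sigma(b)\ge R^{-2}\ \text{ for } b<C,\quad\text{hence}\quad C/R\le\Lambda\le C.
\end{equation}

\begin{lem}\label{sampler}
If~${s>\sigma(b)}$, there is a random vector~$\mb w$, with finitely many values and with~${c(\operatorname{supp}\mb w)\le b}$, such that ${\E\|\sum_aw_a\mb g_a-\ol{\mb g}\|^2\le s^2}$ for all~${\mb g\in\mc G(s)}$.
\end{lem}

We call~$\mb w$ a~$(b,s)$-\emph{sampler}. Lemma~\ref{sampler} is proved in Section~\ref{conv}. The method~$\AM$ uses cheap samplers often and accurate ones rarely. Each of its levels minimizes a function
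\[
\phi_{\wh{\mb x},\mb v,\lambda}(\mb x):=F(\mb x)+\ip{\mb v-\nabla F(\wh{\mb x})}{\mb x}+\tfrac\lambda2\|\mb x-\wh{\mb x}\|^2,
\]
whose gradient at~$\wh{\mb x}$ is exactly~$\mb v$. A sampling error made at one level thus only tilts the function handed to the next level. Algorithm~\ref{algo} gives the details. Throughout,~$\ell$ is the smoothness constant of the components,~$\mu$ is the strong convexity constant of~$F$, and~${\kappa:=\ell/\mu}$.

\begin{algorithm}[t]
\caption{Level~$j$ of~\AM:~$\Solve_j(\wh{\mb x},\mb v,\lambda)$ at node~$r$}\label{algo}
\begin{algorithmic}[1]
\State \textbf{if} $j=0$ \textbf{then return} $\wh{\mb x}-\mb v/(\lambda+\ell)$
\State $L\la L_{j-1}$,\quad $\mb x^0\la\wh{\mb x}$,\quad $\mb z^0\la\wh{\mb x}$
\For{$t=0,1,\dots,T$}
\State $\mb y^t\la(\mb x^t+\tau\mb z^t)/(1+\tau)$,\quad $\mb x\la\mb y^t$
\For{$Q$ repetitions}
\State \textbf{Draw} a fresh~$\mb w$ and obtain~$\Delta_{\mb w}(\mb x,\wh{\mb x})$
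\State $\mb v'\la\mb v+\Delta_{\mb w}(\mb x,\wh{\mb x})+\lambda(\mb x-\wh{\mb x})+L(\mb x-\mb y^t)$
\State $\mb x\la\Solve_{j-1}(\mb x,\mb v',\lambda+L)$
\EndFor
\State $\mb x^{t+1}\la\mb x$,\quad $\mb z^{t+1}\la\mb x^t+(\mb x^{t+1}-\mb x^t)/\tau$
\EndFor
\State \textbf{return} $\mb x^{T+1}$
\end{algorithmic}
\end{algorithm}

The parameters depend on an integer~${k\ge4}$. We put ${\eta_0:=2^{-15}k^{-4}}$ and
\[
L_j:=16\ell\Big(\frac2{k^2}\Big)^j,\quad s_j:=\frac{\eta_0L_j}{4\ell},\quad b_j:=\frac{2\Lambda}{\sqrt{s_j}}.
\]
Let~${J\ge0}$ be the largest index with
\[
L_J\ge L_*:=\max\{\mu,\ \ell\Lambda^2/C^2\}.
\]
Levels~${1\le j\le J}$ use~${\tau=1/k}$,~${T=\lceil2k\log(256k^2)\rceil}$, and a $(b_j,s_j)$-sampler. This sampler exists since~${\sigma(b_j)\le s_j/4}$ by~\eqref{Lambda}. Level~${J+1}$ uses the exact weights~${w_a=\omega_a}$, with
\[
\tau=\sqrt{\mu/(2L_J)},\qquad T=\big\lceil2\tau^{-1}\log\big(8\kappa/(\tau\epsilon)^2\big)\big\rceil.
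\]
Every level uses~${Q=\lceil\log_2(72(2+\ell/L)/\tau^4)\rceil}$. The method computes~$\nabla F(\mb 0)$, runs~$\Solve_{J+1}(\mb 0,\nabla F(\mb 0),0)$, and sends the result to all hosts.

The nodes share a random seed, so they know each draw. The samplers do not depend on the functions beyond~$\ell$,~$\mu$, and the case. They are computed offline, and we make no claim that this computation is efficient.

\section{Assumptions and Main Results}\label{main_res}
\begin{assump}\label{graph}
The directed graph is strongly connected, and~${C>0}$.
\end{assump}
\begin{assump}\label{fun}
Every~$f_a$ has an~$\ell$-Lipschitz gradient, and~$F$ is $\mu$-strongly convex. In the convex case, every~$f_a$ is also convex.
\end{assump}
The general case is the function class of~\cite{absaga}. Our lower bound applies to the following standard class of methods~\cite{as,scaman}, which contains~$\AB$,~$\AS$, and~$\AM$ when they start at the origin.

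\begin{defn}\label{span}
In a \emph{span algorithm}, node~$i$ holds a subspace~$\mc M_i$ of~$\mbb R^p$, initially~$\{\mb 0\}$. An \emph{execution} is a finite sequence of operations of two kinds. An \emph{evaluation} adds~$\nabla f_a(\mb x)$ to~$\mc M_{i_a}$, for some~${\mb x\in\mc M_{i_a}}$, at price~$\gamma_a$. A \emph{message} over the link~${e=(i,j)}$ adds a vector of~$\mc M_i$ to~$\mc M_j$, at price~$c_e$. The price of the execution is the sum of these prices. The operations may be chosen adaptively and at random.
\end{defn}

Let~$\mb x^*$ be the minimizer of~$F$. The next three theorems hold in both cases, each with its own~$\Lambda$. We write
\[
\Gamma:=C+\sqrt\kappa\,\Lambda .
\]

\begin{theorem}\label{th1}
Let Assumptions~\ref{graph} and~\ref{fun} hold, and let ${\theta,\epsilon\in(0,1)}$. With~${k=\max\{4,\lceil R^{\theta/4}\rceil\}}$,~$\AM$ gives every host a point~$\mb x$ with~${\E\|\mb x-\mb x^*\|^2\le\epsilon^2\|\mb x^*\|^2}$. Each of its executions has price
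\[
\mc O_\theta\Big(R^\theta\log(2\kappa)\cdot\Gamma\log\frac{2\kappa}\epsilon\Big).
\]
\end{theorem}

\begin{theorem}\label{th2}
There is an absolute constant~$c_0$ with the following property. Fix a graph, prices, hosts, and weights that satisfy Assumption~\ref{graph}. Fix~$\ell,\mu$ with~${\kappa\ge100}$ and a budget~${B\ge0}$, and put~${\mc L:=\log(nR\kappa)}$. Then there are a finite dimension~$p$ and quadratic components that satisfy Assumption~\ref{fun}, with~${\mb x^*\neq\mb 0}$, such that
\[
\|\mb x-\mb x^*\|\ge\frac12\exp\Big(-c_0\,\mc L^6\,\frac{B+C}\Gamma\Big)\|\mb x^*\|
\]
for every~$\mb x$ held by any node after any execution of a span algorithm of price at most~$B$.
\end{theorem}

To isolate the effect of direction, let~$\Lambda_{\pull}$ be the constant~\eqref{Lambda} obtained when~$\push(S)$ is dropped from~$c(S)$. Let~$\Lambda_{\push}$ be the one obtained when~$\pull(S)$ is dropped. We define the \emph{intrinsic directivity}
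\[
\psi^*:=\frac{\Lambda}{\max\{\Lambda_{\pull},\Lambda_{\push}\}}\ge1.
\]
From now on,~${\alpha:=3/4}$ in the general case and~${\alpha:=1/2}$ in the convex case.

\begin{theorem}\label{th3}
Under Assumption~\ref{graph}, if every link has a reverse link of the same price, then~${\psi^*\le2}$. On the other hand, for infinitely many~$N$ there is a priced directed graph on~${3N+3}$ nodes, hosting~$N$ components of equal weight, for which
\[
\Lambda_{\pull},\Lambda_{\push}=\mc O(N^{\alpha/8}),\qquad\Lambda=\Omega(N^{\alpha/4}).
\]
\end{theorem}

\begin{rmk}
By Theorem~\ref{th2}, a span algorithm that reaches accuracy~$\epsilon$ in all dimensions needs a budget of at least ${\Gamma\log(1/(2\epsilon))/(c_0\mc L^6)-C}$. This matches Theorem~\ref{th1} up to~$R^\theta$, logarithmic factors, and the additive term. The proof lets each message carry the whole subspace of its sender, so long messages gain no more than these factors.
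\end{rmk}

\begin{rmk}
Reversing all links exchanges~$\pull$ and~$\push$ and leaves~$\Gamma$ unchanged. A directed graph and its reverse are therefore equally hard, up to the same factors.
\end{rmk}

\begin{rmk}
Consider the directed exponential graph used in~\cite{absaga}, with~$m$ equally weighted components per node, unit link prices, and gradient price~$\gamma$. Corollary~\ref{cor1} below gives, up to logarithmic factors,
\[
\Gamma\approx n+\gamma nm+\sqrt\kappa\,\big(n^\alpha+\gamma(nm)^\alpha\big).
\]
This counts all operations in the network and is not a bound on parallel time.
\end{rmk}

\section{Convergence of~\AM}\label{conv}
\textbf{Proof of Lemma~\ref{sampler}}: The Gram matrices of the families in~$\mc G(s)$ form a compact convex set~$\mc X$. Let~$\mc Y$ be the convex hull of the matrices~${(\mb w-\boldsymbol\omega)(\mb w-\boldsymbol\omega)^\top}$ with~${c(\operatorname{supp}\mb w)\le b}$. For a bilinear function on two convex sets, one of which is compact, the minimax theorem~\cite{sion} gives
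\[
\inf_{Y\in\mc Y}\max_{X\in\mc X}\operatorname{tr}(XY)=\max_{X\in\mc X}\inf_{Y\in\mc Y}\operatorname{tr}(XY).
\]
If~$X$ is the Gram matrix of~$\mb g$, the infimum on the right is $\min_{c(S)\le b}\delta_{\mb g}(S)^2$. This is less than~$s^2$ because~${s>\sigma(b)}$. Hence some~${Y\in\mc Y}$ has~${\operatorname{tr}(XY)\le s^2}$ for all~${X\in\mc X}$. Writing~$Y$ as a convex combination defines the law of~$\mb w$. \qed

\medskip
The next lemma analyzes one level of Algorithm~\ref{algo}.

\begin{lem}\label{level}
Let~${\phi=\phi_{\wh{\mb x},\mb v,\lambda}}$ be~$\nu$-strongly convex, where ${\nu,\lambda\le L}$ and~${\tau^2=\nu/(2L)}$. Put~${G:=\gap_\phi(\wh{\mb x})}$. Suppose that~$\Solve_{j-1}$ reduces the expected gap of its objective by a factor of~$16$ whenever its third argument lies in~$[L,2L]$. Suppose also that, for some~${0\le\eta\le\tau^4/288}$ and all~$\mb x$,
\begin{equation}\label{noise}
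\E\|\Delta_{\mb w}(\mb x,\wh{\mb x})-\nabla F(\mb x)+\nabla F(\wh{\mb x})\|^2\le\eta L(\gap_\phi(\mb x)+G).
\end{equation}
Then~${\E\gap_\phi(\mb x^{T+1})\le(8\tau^{-2}e^{-\tau T/2}+516\,\eta\tau^{-4})\,G}$.
\end{lem}

\begin{proof}
Let~$\mb x^\dagger$ minimize~$\phi$, and consider the Moreau envelope
\[
h(\mb y):=\min_{\mb x}\big\{\phi(\mb x)+\tfrac L2\|\mb x-\mb y\|^2\big\}.
\]
It is~$L$-smooth and strongly convex with modulus ${\nu L/(\nu+L)\ge\tau^2L}$. It has the same minimizer and minimum as~$\phi$. For~${\mb y=\mb y^t}$, the minimum above is attained at ${\mb p^t:=\mb y^t-\nabla h(\mb y^t)/L}$. We write~${Y_t^2:=\E\|\mb y^t-\mb x^\dagger\|^2}$.

\emph{Inner loop.} Let~${\chi:=\phi+\frac L2\|\cdot-\mb y^t\|^2}$. In one repetition, let~$\mb e$ be the error of~$\Delta_{\mb w}$. Then~${\mb v'=\nabla\chi(\mb x)+\mb e}$, so the objective of the recursive call is~${\chi':=\chi+\ip{\mb e}{\cdot}}$, up to a constant. Both functions are~$L$-strongly convex, and~${\nabla\chi'(\mb p^t)=\mb e}$. At every point~$\mb x'$, therefore,
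\begin{align*}
\gap_{\chi'}(\mb x')&\le\gap_\chi(\mb x')+\ip{\mb e}{\mb x'-\mb p^t}+\tfrac1{2L}\|\mb e\|^2\\
&\le2\gap_\chi(\mb x')+\|\mb e\|^2/L.
\end{align*}
The resulting inequality also holds with~$\chi$ and~$\chi'$ exchanged. Moreover,~${\phi\le\chi}$ and~${\min\chi=h(\mb y^t)}$ give
\begin{equation}\label{gaps}
\gap_\phi(\mb x')\le\gap_\chi(\mb x')+\tfrac L2\|\mb y^t-\mb x^\dagger\|^2.
\end{equation}
Let~$u_i$ be the expected value of~$\gap_\chi(\mb x)$ after~$i$ repetitions. These bounds and~\eqref{noise} yield
\[
u_{i+1}\le\frac{u_i}4+\frac{2\,\E\|\mb e\|^2}L\le\frac{u_i}2+\eta(LY_t^2+2G).
\]
The function~$\chi$ is~${(\ell+2L)}$-smooth and ${\|\mb y^t-\mb p^t\|\le\|\mb y^t-\mb x^\dagger\|}$, so~${u_0\le(\ell+2L)Y_t^2/2}$. The choice of~$Q$ and the bound on~$\eta$ now give
\begin{equation}\label{uQ}
u_Q\le\tfrac{\tau^4}{72}LY_t^2+4\eta G.
\end{equation}
By the strong convexity of~$\chi$,
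\begin{equation}\label{proxerr}
\big(\E\|\mb x^{t+1}-\mb p^t\|^2\big)^{1/2}\le\tfrac{\tau^2}6Y_t+\sqrt{8\eta G/L}.
\end{equation}

\emph{Outer loop.} We use the standard potential~\cite{bansal}
\[
\Psi_t:=\big(\tfrac2L\gap_h(\mb x^t)+\tau^2\|\mb z^t-\mb x^\dagger\|^2\big)^{1/2}.
\]
Suppose first that~${\mb x^{t+1}=\mb p^t}$, and put~${\mb d:=\nabla h(\mb y^t)}$. Then ${\mb z^{t+1}=(1-\tau)\mb z^t+\tau\mb y^t-\mb d/(\tau L)}$. Smoothness and strong convexity of~$h$ give
\begin{align*}
\gap_h(\mb p^t)\le{}&(1-\tau)\big(\gap_h(\mb x^t)+\ip{\mb d}{\mb y^t-\mb x^t}\big)-\tfrac{\|\mb d\|^2}{2L}\\
&+\tau\ip{\mb d}{\mb y^t-\mb x^\dagger}-\tfrac{\tau^3L}2\|\mb y^t-\mb x^\dagger\|^2.
\end{align*}
Add~$\frac{\tau^2L}2\|\mb z^{t+1}-\mb x^\dagger\|^2$, expand it in~$\mb d$, and use the convexity of the squared norm. The terms in~$\mb d$ cancel because ${\mb y^t-\mb x^t=\tau(\mb z^t-\mb y^t)}$. This leaves~${\Psi_{t+1}^2\le(1-\tau)\Psi_t^2}$.

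The function~$\sqrt{2\gap_h/L}$ is~$1$-Lipschitz, since ${\|\nabla h\|^2\le2L\gap_h}$. For an arbitrary~$\mb x^{t+1}$, it follows that
\[
\Psi_{t+1}\le(1-\tau/2)\Psi_t+\sqrt2\,\|\mb x^{t+1}-\mb p^t\|.
\]
Let~${\ol\Psi_t:=(\E\Psi_t^2)^{1/2}}$. Both~$\mb x^t$ and~$\mb z^t$ are within~$\Psi_t/\tau$ of~$\mb x^\dagger$, so~${\tau Y_t\le\ol\Psi_t}$. Minkowski's inequality and~\eqref{proxerr} give
\[
\ol\Psi_{t+1}\le(1-\tau/4)\ol\Psi_t+4\sqrt{\eta G/L}.
\]
Since~${\Psi_0^2\le3G/L}$, we obtain
\[
LY_T^2\le\tau^{-2}\big(2e^{-\tau T/4}+16\sqrt\eta/\tau\big)^2G.
\]
Finally,~\eqref{gaps} and~\eqref{uQ} give~${\E\gap_\phi(\mb x^{T+1})\le LY_T^2+4\eta G}$, and the lemma follows.
\end{proof}

\textbf{Proof of Theorem~\ref{th1}}: We first show by induction on~${j\le J}$ that~$\Solve_j$ reduces the expected gap by a factor of~$16$ whenever~${\lambda\in[L_j,2L_j]}$. For~${j=0}$, it takes a gradient step on a $\lambda$-strongly convex and~${(\lambda+\ell)}$-smooth function. This multiplies the gap by at most~${\ell/(\lambda+\ell)\le1/16}$.

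For~${j\ge1}$, we apply Lemma~\ref{level} with~${\nu=L_j}$ and~${\eta=\eta_0}$. To check~\eqref{noise}, put~${\mb g_a:=\nabla f_a(\mb x)-\nabla f_a(\wh{\mb x})}$ and ${G':=\gap_\phi(\mb x)+G}$. Strong convexity of~$\phi$ gives
\[
\max_a\|\mb g_a\|^2\le\ell^2\|\mb x-\wh{\mb x}\|^2\le4\ell^2G'/L_j.
\]
In the convex case,~$\|\nabla f_a(\mb x)-\nabla f_a(\mb x^\dagger)\|^2$ is at most~$2\ell$ times ${f_a(\mb x)-f_a(\mb x^\dagger)-\ip{\nabla f_a(\mb x^\dagger)}{\mb x-\mb x^\dagger}}$. The weighted sum of the latter quantities is at most~$\gap_\phi(\mb x)$. Using the same bound at~$\wh{\mb x}$, we get~${\sum_a\omega_a\|\mb g_a\|^2\le4\ell G'}$. After rescaling~$\mb g$ into~$\mc G(s_j)$, Lemma~\ref{sampler} bounds the left side of~\eqref{noise}, in both cases, by
\[
\max\{4s_j^2\ell^2/L_j,\ 4s_j\ell\}\,G'\le\eta_0L_jG'.
\]
Thus~\eqref{noise} holds. Each of the two terms in the factor of Lemma~\ref{level} is at most~$1/32$, which completes the induction.

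At level~${J+1}$ we have~${\phi=F}$,~${\nu=\mu}$, and~${\eta=0}$. Lemma~\ref{level} gives~${\E\gap_F(\mb x)\le\epsilon^2\gap_F(\mb 0)/\kappa}$, which implies the stated accuracy.

It remains to bound the price. Let~$W_j$ be the largest price of a call to~$\Solve_j$. Then~${W_0=0}$ and, for~${1\le j\le J}$,
\[
W_j\le(T+1)Q\,(W_{j-1}+2b_j).
\]
By~\eqref{range},~${L_J\ge\ell/R^2}$, so~${(T+1)Q=\mc O(k\log^2(kR))}$ at these levels. Since~${b_{j+1}=kb_j/\sqrt2}$, there is an~${A=\mc O(\log^2(kR))}$ with
\[
W_j/b_{j+1}+2\le A\,(W_{j-1}/b_j+2).
\]
Hence~${W_J\le2A^Jb_{J+1}=\mc O(k^3A^J\Lambda\sqrt{\ell/L_J})}$.

At the top level,~${\tau^{-1}=\sqrt{2L_J/\mu}\le k\sqrt{L_*/\mu}}$ by the maximality of~$J$. This gives~${\tau^{-1}\le k\sqrt\kappa}$,~${C/\tau\le k\Gamma}$, and ${W_J/\tau=\mc O(k^3A^J\sqrt\kappa\Lambda)}$. The total price is at most
\begin{multline*}
2C+(T+1)Q\,(W_J+2C)\\
=\mc O\big(k^3A^J\,\Gamma\log(kR\kappa)\log(k\kappa/\epsilon)\big).
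\end{multline*}
Finally,~${k^J\le(k^2/2)^J\le16R^2}$ gives~${J\le2+8/\theta}$. Thus~$A^J$ is polylogarithmic in~$2R$ for fixed~$\theta$, while~${k^3=\mc O(R^{3\theta/4})}$. \qed

\section{Lower bound}\label{lower}
A span algorithm need not route its information through~$r$. We first construct a family~$\mb g$ that is hard for every cheap pattern of communication, and then turn it into quadratic functions.

A \emph{run} is a block of consecutive operations. We put
\[
H:=\lfloor\log_2n\rfloor+3,\qquad Z:=\lfloor2\log_2R\rfloor+1.
\]
A \emph{grading} of a run gives each node a grade in~$\{0,\dots,H-1\}$ that does not decrease along any link used in the run. Let~$\mc A(i)$ be the set of nodes that reach~$i$ through such links, including~$i$. Let~$S_i$ be the set of components evaluated in the run whose hosts lie in~$\mc A(i)$ and have the same grade as~$i$.

For~${0<s\le1}$, a family~${\mb g\in\mc G(s)}$ is~$(\beta,s)$-\emph{resistant} if ${\|\ol{\mb g}\|\le s}$ and every run of price at most~$\beta$ has a grading with~${\delta_{\mb g}(S_i)\ge s/32}$ for all nodes~$i$.

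\begin{lem}\label{resist}
For every~${b\in(0,C)}$ there is a~$(\beta,s)$-resistant family with~${\beta=b/(4Z^2H)}$ and~${s\ge\sigma(b)}$.
\end{lem}

\begin{proof}
\emph{Case 1:~${\rho>b/(2ZH)}$.} Here~${Z\beta<\rho}$. By the minimality of~$\rho$, every node has an out-ball or an in-ball of radius~$Z\beta$ whose mass is less than~$3/4$.

Start with the set~$\mc V$ of all hosts, and repeat the following while the removed mass is less than~$1/8$. Pick~${i\in\mc V}$ and a direction in which its ball of radius~$Z\beta$ has mass less than~$3/4$. Let~$m_t$ be the mass of the part of~$\mc V$ in its ball of radius~$t\beta$ in that direction. Since~${m_0\ge1/R}$ and~${2^Z>R}$, some~${t<Z}$ has~${m_{t+1}\le2m_t}$. Call the part of~$\mc V$ within radius~$t\beta$ a \emph{core}, and remove from~$\mc V$ the part within radius~${(t+1)\beta}$.

At the end,~$\mc V$ has mass at least~$1/8$ and the cores have total mass at least~$1/16$. So the cores of one of the two directions have mass at least~$1/32$. By the triangle inequality, every path from an out-core to the final~$\mc V$ has price greater than~$\beta$. The same holds for paths from the final~$\mc V$ to an in-core. We thus obtain disjoint sets~$U,U'$, each of mass at least~$1/32$, such that every path from~$U$ to~$U'$ has price greater than~$\beta$.

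Take~${s=1}$. Let~$\mb g_a$ be~$\mb e_1$ if~${i_a\in U}$, be~$\mb e_2$ if~${i_a\in U'}$, and be zero otherwise. Given a run of price at most~$\beta$, give grade~$1$ to the nodes that can be reached from~$U$ through its links, including~$U$ itself, and grade~$0$ to the others. No node of~$U$ has grade~$0$, and no node of~$U'$ has grade~$1$. The hosts of each~$S_i$ therefore miss~$U$ or~$U'$, and~${\delta_{\mb g}(S_i)\ge1/32}$.

\emph{Case 2:~${\rho\le b/(2ZH)}$.} Let~$\mb g^0$ attain~$\sigma(b)$. Starting from~${S^0=\emptyset}$, keep adding to~$S^0$ a set~$S$ with~${c(S)\le b/Z}$, as long as some such set more than halves~$\delta_{\mb g^0}(S^0)$. After~$Z$ additions we would have~${c(S^0)\le b}$ and ${\delta_{\mb g^0}(S^0)<2^{-Z}<\sigma(b)}$, by~\eqref{range}, which is impossible. So the process stops earlier, with~${s:=\delta_{\mb g^0}(S^0)\in[\sigma(b),1]}$.

Let~$\mb g'_a$ be the part of~$\mb g_a^0$ orthogonal to~$\spn\{\mb g^0_{a'}:a'\in S^0\}$. Then~${\|\ol{\mb g'}\|=s}$, and~${\delta_{\mb g'}(S)=\delta_{\mb g^0}(S^0\cup S)\ge s/2}$ whenever ${c(S)\le b/Z}$. We append one coordinate and define
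\[
\mb g_a:=\tfrac1{\sqrt2}\big(\mb g_a',\ s\cdot1\{i_a\in\mc B\}\big).
\]
Then~${\mb g\in\mc G(s)}$ and~${\|\ol{\mb g}\|\le s}$. Moreover,~${\delta_{\mb g}(S)\ge s/\sqrt8}$ if~${c(S)\le b/Z}$, and also if~$S$ has no host in~$\mc B$.

Consider a run of price at most~$\beta$. A node that cannot reach~$\mc B$ through the links of the run gets grade~${H-1}$. Any other node~$i$ gets grade~$0$ if~${\mc A(i)\cap\mc B}$ is empty, and grade ${1+\lfloor\log_2|\mc A(i)\cap\mc B|\rfloor}$ otherwise. This is a grading. Nodes of grade~$0$ or~${H-1}$ lie outside~$\mc B$, so for them~$S_i$ has no host in~$\mc B$.

Let~$i$ have any other grade, and put~${X:=\mc A(i)\cap\mc B}$. For every host~$j$ of~$S_i$, the set~$\mc A(j)$ contains more than half of~$X$. By averaging, for any nonempty collection of such hosts, some node of~$X$ reaches more than half of them. Choosing nodes greedily, we find at most~${\lfloor\log_2n\rfloor+1}$ nodes of~$\mc B$ that together reach all hosts of~$S_i$ through links of the run. Each is reached from~$r$ at price at most~$\rho$.

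In the other direction, the links of the run lead from all these hosts to~$i$, and from~$i$ to a node of~$\mc B$. That node reaches~$r$ at price at most~$\rho$. Counting the links of the run twice and its evaluations once, we get
\[
c(S_i)\le2\beta+H\rho\le b/Z.
\]
Hence~${\delta_{\mb g}(S_i)\ge s/\sqrt8}$ for every node~$i$.
\end{proof}

Fix~$b$ and a family from Lemma~\ref{resist}. By~\eqref{range},~${s\ge R^{-2}}$. We append~$N$ further coordinates and replace each~$\mb g_a$ by ${(\mb g_a,s\mb e_a)/\sqrt2}$. The new family is still in~$\mc G(s)$ and has~${\|\ol{\mb g}\|\le s}$. With the same gradings, it satisfies~${\delta_{\mb g}(S_i)\ge s/46}$. Let~$\mc H$ be the space that contains it, and put
\[
\ol s:=\|\ol{\mb g}\|\in[s/46,s],\qquad\mb u:=\ol{\mb g}/\ol s.
\]

A \emph{chain} is a sequence of distinct evaluations, in increasing order of time, in which each evaluation is joined to the next by a time-ordered path of messages from host to host. The path may be empty. If the chain evaluates~${a_1,\dots,a_t}$, in this order, its \emph{tensor} is~${\mb g_{a_t}\otimes\dots\otimes\mb g_{a_1}}$.

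\begin{lem}\label{block}
There is an integer~${K\ge2}$, with~${K=\mc O(\mc L)}$, such that the following holds. For every run of price at most~$\beta$, graded as above, there is a unit vector~${\boldsymbol\zeta\in\mc H^{\otimes K}}$ with ${\ip{\boldsymbol\zeta}{\mb u^{\otimes K}}\ge e^{-1/\kappa}}$ that is orthogonal to the tensor of every chain of length~$K$ in the run whose hosts share one grade.
\end{lem}

\begin{proof}
Let~${E_i:=\spn\{\mb g_a:a\in S_i\}}$. The projection of~$\mb u$ onto~$E_i$ has norm at most~${\vartheta:=(1-46^{-2})^{1/2}}$. The tensors in question lie in the subspace
\[
\mc W:=\Big\{\sum_a\mb g_a\otimes\mb y_a:\ \mb y_a\in E_{i_a}^{\otimes(K-1)}\Big\}.
\]
For an element~${\mb y=\sum_a\mb g_a\otimes\mb y_a}$ of~$\mc W$, we have
\[
|\ip{\mb u^{\otimes K}}{\mb y}|\le\vartheta^{K-1}\sum_a\|\mb y_a\|,\quad\|\mb y\|^2\ge\frac{s^2}2\sum_a\|\mb y_a\|^2.
\]
The second bound comes from the~$N$ appended coordinates. So the projection of~$\mb u^{\otimes K}$ onto~$\mc W$ has squared norm at most ${2N\vartheta^{2K-2}/s^2\le2R^5\vartheta^{2K-2}}$. Choose~$K$ to make this at most~$1/(2\kappa)$, and let~$\boldsymbol\zeta$ be the normalized projection of~$\mb u^{\otimes K}$ onto~$\mc W^\perp$.
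\end{proof}

For an integer~${D\ge1}$, we identify~$\mbb R^p$ with~$\bigoplus_{j=0}^D\mc H^{\otimes j}$. Let~$\mb o$ be the unit vector of order zero, and let~$\Pi$ be the projection onto the orders less than~$D$. For~${\mb v\in\mc H}$, define ${\T_{\mb v}\mb x:=\mb v\otimes\Pi\mb x}$. Then
\[
\|\T_{\mb v}\|=\|\mb v\|,\quad\T_{\mb v}^\top\mb o=\mb 0,\quad\T_{\mb v}^\top(\mb v'\otimes\mb y)=\ip{\mb v}{\mb v'}\mb y.
\]

\begin{lem}\label{instance}
Let~${\kappa\ge100}$ and~${y:=(\kappa s)^{-1/2}}$. There are quadratic components that satisfy Assumption~\ref{fun}, and a number ${q\in(0,1)}$ with~${\log(1/q)=\mc O(\min\{y,\mc L\})}$, such that
\begin{equation}\label{xstar}
\mb x^*=\sum_{j=0}^Dq^j\mb u^{\otimes j}.
\end{equation}
In any execution, every~$\mc M_i$ lies in the span of~$\mb o$ and the tensors of the chains of length at most~$D$.
\end{lem}

\begin{proof}
\emph{General case.} Define~$q$ by~${q/(1-q)^2=\kappa\ol s/8}$. Put ${\lambda:=\mu/(1-q)^2}$ and
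\[
f_a(\mb x):=\lambda\Big(\frac{\|\mb x\|^2+q^2\|\Pi\mb x\|^2}2-\frac q{\ol s}\ip{\mb x}{\T_{\mb g_a}\mb x}-\ip{\mb o}{\mb x}\Big).
\]
Up to a constant,~${F(\mb x)=\frac\lambda2\|(I-q\T_{\mb u})\mb x-\mb o\|^2}$. This function is $\mu$-strongly convex and is minimized by~\eqref{xstar}. The Hessian of~$f_a$ has norm at most~${2\lambda+2\lambda q/\ol s=2\lambda+\ell/4}$. Treating~${q\le1/2}$ and~${q>1/2}$ separately gives ${2\lambda\le\mu\max\{8,\kappa/2\}=\ell/2}$, so~$f_a$ is~$\ell$-smooth. Finally,~${w:=1/q-1}$ satisfies ${w^2/(1+w)=8/(\kappa\ol s)}$. Hence~${1/q=1+\mc O(y+y^2)}$.

\emph{Convex case.} Put~${\mb v_a:=\mb g_a/\|\mb g_a\|}$ and~${t_a:=\|\mb g_a\|/\ol s}$. Then
\[
\sum_a\omega_at_a\mb v_a=\mb u,\qquad V:=\sum_a\omega_at_a^2\le\frac s{\ol s^2}\le\frac{46}{\ol s}.
\]
Let~${\nu:=20/\kappa}$ and~${\xi:=\min\{\ol s,\sqrt{\nu\ol s}\}}$, so that~${\xi t_a\le1}$ and ${\xi^2V\le46\nu}$. Define~$q$ by~${1/q-q=\nu/\xi+\xi V}$, and put
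\begin{align*}
A_a&:=(q\ip{\mb v_a}{\mb u}+\xi t_a)\Pi-\T_{\mb v_a}^\top,\\
\Sigma&:=\nu\Pi+(\xi/q)(I-\Pi),\\
f_a(\mb x)&:=\frac\ell{20}\Big(\frac{\|A_a\mb x\|^2+\ip{\mb x}{\Sigma\mb x}}2-\frac\xi q\ip{\mb o}{\mb x}\Big).
\end{align*}
We have~${\|A_a\|\le3}$ and~${\nu\le\xi/q\le1+47\nu\le11}$. So every~$f_a$ is $\mu$-strongly convex and $\ell$-smooth. The vector~\eqref{xstar} satisfies ${A_a\mb x^*=\xi t_a\Pi\mb x^*}$ and~${\T_{\mb u}\mb x^*=(\mb x^*-\mb o)/q}$. Therefore
\begin{align*}
\sum_a\omega_aA_a^\top A_a\mb x^*&=\xi(q+\xi V)\Pi\mb x^*-\xi\,\T_{\mb u}\mb x^*\\
&=(\xi/q)\,\mb o-\Sigma\mb x^*,
\end{align*}
which says that~${\nabla F(\mb x^*)=\mb 0}$. Here too, ${1/q\le1+47\nu/\xi=1+\mc O(y+y^2)}$.

In both cases~${\log(1/q)=\mc O(\log(1+y))}$, and~${y\le R}$ gives the stated bound.

\emph{Spans.} At a given time, consider the chains of length at most~$D$ whose last evaluation is joined to node~$i$ by a later time-ordered path of messages, possibly empty. Let~$\mc M_i'$ be the span of their tensors and of~$\mb o$. This space is invariant under~$\Pi$. It is invariant under every~$\T_{\mb v}^\top$, which deletes the last evaluation of a chain. A new evaluation of~$a$ at~$i$ extends each of these chains, so the updated~$\mc M_i'$ contains the image of the old one under~$\T_{\mb g_a}$. It thus contains~$\nabla f_a(\mb x)$ for every~$\mb x$ in the old space. After a message from~$i$ to~$j$, the space~$\mc M_j'$ contains~$\mc M_i'$. By induction,~${\mc M_i\subseteq\mc M_i'}$ at all times.
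\end{proof}

\textbf{Proof of Theorem~\ref{th2}}: By~\eqref{Lambda}, we can choose~${b\in(0,C)}$ with
\begin{equation}\label{chooseb}
b\max\{1,\sqrt{\kappa\sigma(b)}\}\ge\Gamma/4.
\end{equation}
We use the instance of Lemma~\ref{instance} for this~$b$, with
\[
P:=(H+1)(\lfloor B/\beta\rfloor+1),\qquad D:=2PK.
\]

Consider an execution of price at most~$B$. Cut it into windows, each made of a maximal run of price at most~$\beta$ and the next operation, if there is one. Every window but the last has price greater than~$\beta$, so there are at most~${\lfloor B/\beta\rfloor+1}$ windows.

Divide the evaluations of a window into~${H+1}$ \emph{stages}: one for each grade of the run, in increasing order, and then one for the closing operation. Number all stages consecutively from~$1$ to~$P$, adding empty stages if needed. The stage number does not decrease along a chain. If stage~$t$ comes from a grade, let~$\boldsymbol\zeta_t$ be the vector that Lemma~\ref{block} gives for its run. Any other stage contains no chain of length~$K$, and we put~${\boldsymbol\zeta_t:=\mb u^{\otimes K}}$. The vectors
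\[
\mb y_j:=\mb u^{\otimes j}\otimes\boldsymbol\zeta_P\otimes\dots\otimes\boldsymbol\zeta_1,\qquad0\le j\le PK,
\]
are orthonormal, and they are orthogonal to~$\mb o$.

We claim that~$\mb y_j$ is orthogonal to the tensor of every chain. Only chains of length~${PK+j}$ need checking. Split the first~$PK$ evaluations of such a chain into~$P$ consecutive blocks of length~$K$. Let~$t$ be the first index for which block~$t$ ends in a stage numbered at most~$t$. It exists because~${t=P}$ qualifies. Either~${t=1}$, or block~${t-1}$ ends in a stage numbered at least~$t$. So all of block~$t$ lies in stage~$t$, and its tensor is orthogonal to~$\boldsymbol\zeta_t$. The inner product factors over the blocks, and the claim follows.

By Lemma~\ref{instance}, any vector~$\mb x$ held by a node is orthogonal to all~$\mb y_j$. Bessel's inequality and~\eqref{xstar} give
\begin{align*}
\|\mb x-\mb x^*\|^2&\ge\sum_{j=0}^{PK}\ip{\mb x^*}{\mb y_j}^2\ge\big(q^Ke^{-1/\kappa}\big)^{2P}\sum_{j=0}^{PK}q^{2j}\\
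&\ge\tfrac12\big(q^Ke^{-1/\kappa}\big)^{2P}\|\mb x^*\|^2.
\end{align*}
We have~${P=\mc O(\mc L^4(B+C)/b)}$. Since~${\sigma(b)\le s\le1}$, we also have
\[
K\log\frac1q+\frac1\kappa=\mc O\Big(\frac{\mc L^2}{\max\{1,\sqrt{\kappa\sigma(b)}\}}\Big).
\]
Multiplying these two bounds and using~\eqref{chooseb} proves the theorem. \qed

\section{Examples}\label{examples}
Two rules follow directly from the definition of~$\sigma$. Let~${k\ge1}$.
\begin{enumerate}[(a)]
\item Suppose that a random~$\mb w$ with~${c(\operatorname{supp}\mb w)\le b}$ estimates every~$\ol{\mb g}$ with mean squared error at most ${k^{-1}\sum_a\omega_a\|\mb g_a\|^2}$. Then~${\sqrt{\sigma(b)}\le k^{\alpha-1}}$. The average of~$k$ independent draws from~$\boldsymbol\omega$ satisfies this error bound.
\item Suppose that vectors of norm at most one satisfy ${\delta_{\mb g}(S)^2\ge1/k}$ whenever~${c(S)\le b}$. Then~${\sqrt{\sigma(b)}\ge k^{\alpha-1}}$. In the convex case, scale the vectors by~$k^{-1/2}$.
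\end{enumerate}

\begin{cor}\label{cor1}
Under Assumption~\ref{graph}, let every node host~$m$ components of weight~$1/(nm)$ and price~$\gamma$, and let every link have price one. Put~${\Lambda_0:=n^\alpha+\gamma(nm)^\alpha}$.
\begin{enumerate}[(i)]
\item If~${n\ge2}$ and the diameter is~$\diam$, then~${\Lambda=\Omega(\Lambda_0)}$ and ${\Lambda=\mc O(\diam^{1-\alpha}\Lambda_0)}$.
\item If~${\gamma=0}$, then~${\Lambda=\Theta(n^\alpha)}$ on the directed~${\sqrt n\times\sqrt n}$ torus, and~${\Lambda=\Theta(n)}$ on the directed cycle.
\item If~${n=1}$, then~${\Lambda=\Theta(\gamma m^\alpha)}$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) A set with~${c(S)\le n-1}$ misses at least~${(n-1)/2}$ nodes, so rule~(b) applies to~${\mb g_a=\mb e_{i_a}}$ with~${k=4n}$. If~${\gamma>0}$, a set with~${c(S)\le\gamma nm/2}$ misses at least half of the components, so rule~(b) applies to~${\mb g_a=\mb e_a}$ with~${k=2nm}$. This gives the lower bound.

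For~${b\le4n(1+\gamma)}$, draw~${\lfloor b/(2\,\diam+\gamma)\rfloor}$ independent components. Rule~(a), or the bound~${\sigma\le1}$ when there is no draw, gives~${b\sqrt{\sigma(b)}=\mc O(\diam^{1-\alpha}n^\alpha(1+\gamma))}$. Any larger~$b$ below ${C=2(n-1)+\gamma nm}$ satisfies~${b\le2\gamma nm}$. We then draw $\lfloor b/(2\gamma n)\rfloor$ independent components at every node. Rule~(a) holds with~${k=b/(4\gamma)}$ and gives~${b\sqrt{\sigma(b)}=\mc O(\gamma(nm)^\alpha)}$.

(ii) On the torus, any~${k\le n}$ nodes can be reached from~$r$ with~$\mc O(\sqrt{nk})$ links. Use the row of~$r$, about~$\sqrt k$ evenly spaced columns, and a horizontal path to each node from the preceding such column. Pushing is symmetric. For~${b<C}$ above a constant multiple of~$\sqrt n$, rule~(a) thus holds with~${k=\Omega(b^2/n)}$. It gives~${b\sqrt{\sigma(b)}=\mc O(b^{2\alpha-1}n^{1-\alpha})=\mc O(n^\alpha)}$, and smaller budgets contribute~$\mc O(\sqrt n)$.

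On the cycle, a set with a host other than~$r$ has~${c(S)\ge n}$. Apply rule~(b), with~${b<n}$ and~${k=4}$, to the family that is zero at~$r$ and~$\mb e_0$ elsewhere. The upper bound is~${\Lambda\le C<2n}$.

(iii) Use~${\mb g_a=\mb e_a}$ in rule~(b), and~$\lfloor b/\gamma\rfloor$ independent draws in rule~(a).
\end{proof}

By part~(ii), the torus has the same~$\Gamma$ as the complete graph, up to a constant, although its diameter is of order~$\sqrt n$. By part~(iii) and Theorem~\ref{th2}, the term~$N^{3/4}\sqrt\kappa$ of~\cite{katyushax} is necessary for span algorithms, up to logarithmic factors, even for individually smooth quadratics.

\medskip
\textbf{Proof of Theorem~\ref{th3}}: With symmetric prices, ${\p
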